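# Dimensions of conjugate faces of the copositive and completely positive cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Cones of matrices, exposed faces, maximal faces, conjugate faces, inscribed polytopes

## Abstract

Each exposed face of the cone of $n\times n$ copositive matrices has a conjugate face in the completely positive cone. Dickinson found the dimensions of the maximal faces of the copositive cone, which are the exposed faces whose conjugate is a ray. In this paper we allow the conjugate to have any dimension. For $n\ge 50$ we show that three explicit conditions determine exactly which pairs $(a,b)$ are the dimensions of a nonzero exposed face and its conjugate. For every $n\ge5$ these conditions are necessary, and they are sufficient when $b\le\max\{3,n-4\}$. We also extend the equation for the dimension of a maximal face to exposed faces whose common zeros form at most four linearly independent rays.

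## 1. Introduction

The copositive cone $\mathcal C^n$ and the completely positive cone $\mathcal C^{*n}$ are dual proper cones. They are used to write hard quadratic problems as linear conic problems [2]. Complementary solutions of such a problem and its dual lie in an exposed face $\mathcal F$ of $\mathcal C^n$ and in its conjugate face $\mathcal C^{*n}\cap\mathcal F^\perp$. For the positive semidefinite cone the dimension of a face determines that of its conjugate. We ask what the corresponding relationship is for the copositive cone.

Let $T(k):=\frac12k(k+1)$ for $k\ge0$ and $T(k):=0$ for $k<0$. We call $(a,b)$ a *dimension pair of order $n$* if some exposed face of $\mathcal C^n$, other than $\{0\}$ and $\mathcal C^n$, has dimension $a$ and a conjugate of dimension $b$.

Dickinson [5, Theorem 5.5] showed that the maximal faces of $\mathcal C^n$ are the sets
$$\mathcal M^n(v)=\{X\in\mathcal C^n\mid v^{\mathsf T}Xv=0\},\qquad v\in\mathbb R^n_+\setminus\{0\},$$
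and that $\dim\mathcal M^n(v)=T(n)-p$, where $p$ is the number of nonzero entries of $v$. This gives all the pairs with $b=1$.

Pairs with $a=1$ come from exposed rays of $\mathcal C^n$, whose conjugates are maximal faces of $\mathcal C^{*n}$, and several were found in [5]. Holmgren and Zhang proved that these maximal faces have dimension at least $n$ (see [10, Lemma 2]). Kostyukova and Tchemisova [10], using matrices of Hildebrand [9], showed that the least dimension is $n$ for odd $n\ge5$ and at most $n+3$ for even $n\ge8$. Dickinson and Hildebrand [6] described the minimal face and minimal exposed face of a given copositive matrix. Nishijima [11] showed that each cone, taken separately, has faces of every dimension. As far as we know, the set of dimension pairs has not previously been determined.

Let
$$\gamma(1)=0,\qquad\gamma(2)=1,\qquad\gamma(3)=3,\qquad\gamma(4)=2,\qquad\gamma(b)=1\ \text{ for }b\ge5 .$$
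Our main result, Theorem 6.4, is that for $n\ge50$ a pair of positive integers $(a,b)$ is a dimension pair if and only if, with $\delta:=T(n)-a-b$,

- **(A)** $\delta\ge0$,
- **(B)** $a\ge T(n-b)+\gamma(b)$,
- **(C)** if $\delta\in\{1,2,3\}$ then $b\le T(n-2)+\delta$.

For $b\le\max\{3,n-4\}$ the same equivalence holds for all $n\ge5$.

In Section 2 we describe conjugate faces through zeros, and in Section 3 we prove that the conditions are necessary for $n\ge5$. Section 4 gives four ways of increasing the order of a matrix while controlling both dimensions. In Section 5 we construct copositive matrices from polytopes contained in a ball. These constructions are combined in Section 6.

Our notation is as follows:

- $\mathcal S^n$ is the space of symmetric matrices, with the trace inner product.
- $\mathcal C^n:=\{A\in\mathcal S^n\mid x^{\mathsf T}Ax\ge0\text{ for all }x\in\mathbb R^n_+\}$ and $\mathcal C^{*n}:=\operatorname{cone}\{xx^{\mathsf T}\mid x\in\mathbb R^n_+\}$.
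- $\mathcal V^A:=\{v\in\mathbb R^n_+\setminus\{0\}\mid v^{\mathsf T}Av=0\}$ is the set of *zeros* of $A$.
- $\operatorname{supp}v:=\{i\mid v_i\ne0\}$. A zero is *minimal* if no zero has a strictly smaller support under inclusion.
- $A_S$ is the principal submatrix on the index set $S$, $e_i$ is the $i$th unit vector and $e$ is the all-ones vector.

We identify symmetric matrices with their quadratic forms. The following known properties will be needed.

**Theorem 1.1.** *Let $A\in\mathcal C^n$.*

(i) *If $v\in\mathcal V^A$ then $Av\ge0$, $Av$ vanishes on $\operatorname{supp}v$, and $A_{\operatorname{supp}v}$ is positive semidefinite.*

(ii) *If $A_{ii}=0$ then row $i$ of $A$ is nonnegative.*

(iii) *Every zero is a sum of minimal zeros. If $v$ is a minimal zero then $A_{\operatorname{supp}v}$ has a one-dimensional kernel.*

(iv) *If $n\le4$ then $A$ is the sum of a positive semidefinite matrix and a nonnegative matrix.*

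(v) *Let $X\in\mathcal S^n$ satisfy $v^{\mathsf T}Xv\ge0$ for all $v\in\mathcal V^A$. Suppose that $(Xv)_i\ge0$ whenever $v\in\mathcal V^A\cap\mathcal V^X$ and $(Av)_i=0$. Then $A+\varepsilon X\in\mathcal C^n$ for some $\varepsilon>0$.*

**Proof.** Part (i) consists of the optimality conditions at the minimiser $v$, and (ii) is the case $v=e_i$. Part (iii) is from [8], part (iv) is from [4], and (v) is part of the main result of [6]. □

## 2. Conjugate faces

**Definition 2.1.** For $A\in\mathcal C^n$ let
$$\begin{aligned}
\mathcal F(A)&:=\{X\in\mathcal C^n\mid v^{\mathsf T}Xv=0\text{ for all }v\in\mathcal V^A\},\\
\mathcal G(A)&:=\operatorname{cone}\{vv^{\mathsf T}\mid v\in\mathcal V^A\},\\
\mathcal L(A)&:=\{X\in\mathcal S^n\mid (Xv)_i=0\text{ for all }v\in\mathcal V^A,\ i\in\operatorname{supp}v\}.
\end{aligned}$$
We put $a(A):=\dim\mathcal F(A)$, $b(A):=\dim\mathcal G(A)$, $\delta(A):=T(n)-a(A)-b(A)$ and $\rho(A):=\dim\operatorname{span}\mathcal V^A$. We say that $A$ has *type* $[b(A),\delta(A)]$.

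The set $\mathcal F(A)$ is the intersection of the maximal faces containing $A$. If $A$ has a zero, it is exposed by any relative interior point of $\mathcal G(A)$. Its conjugate is $\mathcal G(A)$, because $A\in\mathcal F(A)$.

Conversely, if $A$ is in the relative interior of an exposed face, then the zeros of $A$ are the common zeros of that face, and the face equals $\mathcal F(A)$. The dimension pairs are therefore the pairs $(a(A),b(A))$ with both entries positive. By Theorem 1.1(i) we always have $\mathcal F(A)\subseteq\mathcal L(A)$.

**Definition 2.2.** A nonzero matrix $A\in\mathcal C^n$ is

- *strict* if $(Av)_i>0$ for all $v\in\mathcal V^A$ and $i\notin\operatorname{supp}v$;
- *rigid* if $\dim\mathcal L(A)=1$ and $\rho(A)=n$;
- *marked* (at the index $j$) if $(Av)_j\neq0$ for some zero $v$, and the zeros with positive $j$th entry span a space of dimension $\rho(A)-1$.

**Lemma 2.3.** *If $A$ is strict or rigid then $a(A)=\dim\mathcal L(A)$.*

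**Proof.** If $A$ is rigid then $A$ itself spans $\mathcal L(A)$. If $A$ is strict then Theorem 1.1(v) applies to every $X\in\mathcal L(A)$, giving $A+\varepsilon X\in\mathcal F(A)$. □

## 3. Restrictions on the dimensions

We begin by extending the equation for the dimension of a maximal face.

**Theorem 3.1.** *Suppose that the zeros of $A\in\mathcal C^n$ are exactly the positive multiples of linearly independent vectors $u_1,\dots,u_b$, where $b\le4$. If $u_k$ has $p_k$ nonzero entries, then*
$$a(A)=T(n)-(p_1+\dots+p_b).$$

**Proof.** Let $I_k=\operatorname{supp}u_k$ and $K_k=\{i\mid (Au_k)_i=0\}\supseteq I_k$. For $k\ne l$ we have $q_{kl}:=u_k^{\mathsf T}Au_l>0$, as $u_k+u_l$ is not a zero.

Consider vectors $d_k$, supported in $K_k$ and nonnegative outside $I_k$, such that
$$\sum_k(u_kd_k^{\mathsf T}+d_ku_k^{\mathsf T})=0 .$$
We claim that they all vanish.

Multiplying by vectors orthogonal to $u_1,\dots,u_b$ shows that $d_k=\sum_l\Delta_{kl}u_l$ for some matrix $\Delta$, which must then be skew-symmetric. The numbers $f_{kl}:=q_{kl}\Delta_{kl}$ satisfy
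$$f_{kl}=-f_{lk},\qquad \sum_lf_{kl}=u_k^{\mathsf T}Ad_k=0. \tag{1}$$
If $d_k\ne0$ then, for small $\tau>0$, the vector $u_k+\tau d_k$ is nonnegative and is not a zero. Hence $d_k\neq0$ implies $d_k^{\mathsf T}Ad_k>0$.

For $b\le2$ the claim follows from (1). For $b=3$, equation (1) gives $d_1^{\mathsf T}Ad_1=2q_{23}\Delta_{12}\Delta_{13}\le0$, so $d_1=0$, and likewise $d_2=d_3=0$.

For $b=4$ let $w_2=q_{12}q_{34}$, $w_3=q_{13}q_{24}$ and $w_4=q_{14}q_{23}$, labelling the zeros so that $w_2$ is the largest. Using $f_{12}=-f_{13}-f_{14}$ we get
$$\begin{aligned}
\tfrac12q_{12}q_{13}q_{14}\,d_1^{\mathsf T}Ad_1&=w_2f_{13}f_{14}+w_3f_{12}f_{14}+w_4f_{12}f_{13}\\
&=\big(w_2-(\sqrt{w_3}-\sqrt{w_4})^2\big)f_{13}f_{14}-(\sqrt{w_4}f_{13}+\sqrt{w_3}f_{14})^2 .
\end{aligned}$$
Thus $d_1\ne0$ implies $f_{13}f_{14}>0$. In the same way $d_2\ne0$, $d_3\ne0$ and $d_4\ne0$ imply $f_{23}f_{24}>0$, $f_{13}f_{23}>0$ and $f_{14}f_{24}>0$ respectively. If one $d_k$ is nonzero then all of them are, and $f_{13},f_{14},f_{23},f_{24}$ are nonzero with a common sign. By (1) their sum is zero. This contradiction proves the claim.

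The claim says that there is no nontrivial linear relation between the functionals $X\mapsto(Xu_k)_i$, $i\in K_k$, with nonnegative coefficients for $i\notin I_k$. In particular the $\sum p_k$ equations defining $\mathcal L(A)$ are independent. By Gordan's theorem, applied on $\mathcal L(A)$, there is also an $X\in\mathcal L(A)$ with $(Xu_k)_i>0$ for all $k$ and $i\in K_k\setminus I_k$. Such matrices form an open subset of $\mathcal L(A)$, and Theorem 1.1(v) applies to each of them. Therefore $\mathcal F(A)$ spans $\mathcal L(A)$. □

**Remark 3.2.** The equation fails for five zeros. The extreme matrices of order five found in [7] have five independent rays of zeros with $p_k=3$, and the equation would give dimension zero.

**Theorem 3.3.** *Every dimension pair of order $n\ge5$ satisfies* (A) *and* (B).

**Proof.** Let $(a,b)=(a(A),b(A))$ and $\rho=\rho(A)$. Condition (A) holds because the two faces are orthogonal. For $b>n$ condition (B) only says $a\ge1$, so assume $b\le n$.

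We have $\rho\le b$. The positive semidefinite matrices with $\mathcal V^A$ in their kernel form a subset of $\mathcal F(A)$ of dimension $T(n-\rho)$. If $\rho<b$ this gives
$$a\ge T(n-b)+n-b+1\ge T(n-b)+\gamma(b).$$

Now let $\rho=b$, and choose independent zeros $u_1,\dots,u_b$. For any zero $v$, the matrix $vv^{\mathsf T}$ is a combination of the $u_ku_k^{\mathsf T}$, so $v$ is a multiple of some $u_k$. Hence $u_k^{\mathsf T}Au_l>0$ for $k\ne l$. If $b\ge2$, then $A$ is not in the span of the semidefinite matrices above, and so $a\ge T(n-b)+1$. This leaves the cases $b=3,4$.

In these cases we show that $p_1\le n-2$. As $Au_1\ne0$, we have $p_1\neq n$. Suppose that $j$ is the only index outside $\operatorname{supp}u_1$. Then $Au_1$ is a multiple of $e_j$, so $(u_2)_j,(u_3)_j>0$. The vector $d=u_2/(u_2)_j-u_3/(u_3)_j$ is supported in $\operatorname{supp}u_1$ and has $d^{\mathsf T}Ad<0$, contradicting Theorem 1.1(i).

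The same bound holds for each $p_k$, so Theorem 3.1 gives
$$a\ge T(n)-b(n-2)=T(n-b)+2b-\tfrac12b(b-1)=T(n-b)+\gamma(b).\qquad\square$$

The next proof uses diagonal scalings, an idea taken from [5, Lemma 6.4].

**Theorem 3.4.** *Every dimension pair of order $n\ge5$ satisfies* (C).

**Proof.** Let $A$ have type $[b,\delta]$ with $1\le\delta\le3$. Let $I=\{i\mid A_{ii}=0\}$, and let $E$ be the set of positions $(i,j)$ with $i\le j$, $i,j\in I$ and $A_{ij}=0$. Write a zero as $w+v$, with $w$ supported in $I$ and $v$ supported outside $I$. By Theorem 1.1(ii), $v\in\mathcal V^A\cup\{0\}$, and $A_{ij}=0$ for all $i\in\operatorname{supp}w$ and $j\in\operatorname{supp}(w+v)$.

Let $J$ be the union of the supports of the zeros which vanish on $I$. If $J$ were empty, then $b=|E|$ and $\mathcal F(A)$ would contain every nonnegative matrix vanishing on $E$, giving $\delta=0$. Thus $J\ne\emptyset$.

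For $i\in I$, consider the zeros supported in $\{j\in J\mid A_{ij}=0\}$. Let $V_i$ be their span and $J_i$ the union of their supports. Expanding $(w+v)(w+v)^{\mathsf T}$ shows that
$$b\le b(A_J)+\sum_{i\in I}\dim V_i+|E|. \tag{2}$$
If $X\in\mathcal L(A)$, then $X_J\in\mathcal L(A_J)$ and $X$ vanishes on $E$. Comparing the equations for the zeros $v$ and $v+e_i$ also gives $X_{ij}=0$ for $i\in I$, $j\in J_i$. Counting these conditions and subtracting (2), we obtain
$$\delta\ge\delta_J+\sum_{i\in I}(|J_i|-\dim V_i),\qquad \delta_J:=T(|J|)-b(A_J)-\dim\mathcal L(A_J). \tag{3}$$

Take the finest partition of $J$ into blocks such that each minimal zero of $A_J$ is supported in one block. Each block has at least two elements, since $A_J$ has a positive diagonal. Let $k\geq 1$ be $|J|$ minus the number of blocks.

For any diagonal $D$, the matrix $DA_J+A_JD$ is orthogonal to $\mathcal G(A_J)$. Suppose that it lies in $\mathcal L(A_J)$, and let $v$ be a minimal zero of $A_J$ with support $S$. Then $(Dv)_S\in\operatorname{Ker}A_S$, so $D$ is constant on $S$ by Theorem 1.1(iii). Thus $D$ is constant on each block, and it follows that $\delta_J\ge k$. Hence $k\le3$ and every block has at most four elements.

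If $S$ is a nonempty subset of a block, the zeros supported in $S$ do not span $\mathbb R^S$. Indeed, they lie in the kernel of the semidefinite summand of $A_S$ from Theorem 1.1(iv). If that summand vanished, $A_S$ would be nonnegative with a positive diagonal and would have no zeros.

Consequently $\rho(A_J)\le k$, and $\dim V_i<|J_i|$ whenever $J_i\ne\emptyset$. If $\mu$ is the number of nonempty $J_i$, then (3) and (2) give
$$k+\mu\le\delta,\qquad b\le T(k)+\mu k+T(n-k-1).$$
For $k=1$ this is the required bound. Otherwise $(k,\mu)$ is $(2,0)$, $(2,1)$ or $(3,0)$, and $b\le\delta+3+T(n-3)\le\delta+T(n-2)$. □

## 4. Increasing the order

Our first construction extends the bordering by zeros in [5, Theorem 4.6(v)]. We allow $m=0$, in which case $A$ is the empty matrix, of type $[0,0]$.

**Lemma 4.1.** *Let $A\in\mathcal C^m$ have type $[b,\delta]$ and let $\rho=\rho(A)$. Let $0\le t\le n-m$ and $t\le k\le T(n-m)$. If $t>0$, assume that the supports of the zeros of $A$ cover $\{1,\dots,m\}$. Then $\mathcal C^n$ contains a matrix of type*
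$$[\,b+t\rho+k,\ \delta+t(m-\rho)\,].$$

**Proof.** List the positions $(i,j)$ with $m<i\le j\le n$, starting with the diagonal ones in their natural order. Let $E$ consist of the first $k$ of them, and let $E'=\{(i,j)\mid i\le m<j\le m+t\}$. Let $\widehat A\in\mathcal C^n$ have leading block $A$, entries $0$ on $E\cup E'$ and the transposed positions, and entries $1$ elsewhere.

A nonzero vector $z=(v,w)\ge0$ is a zero of $\widehat A$ exactly when $v\in\mathcal V^A\cup\{0\}$ and $z_iz_j=0$ at every position where we put a $1$. The zeros include $e_i+e_j$ for $(i,j)\in E$. They also include $(v,0)$ and $(v,0)+e_j$ for $v\in\mathcal V^A$ and $m<j\le m+t$. Hence $b(\widehat A)=b+t\rho+k$.

These zeros show that any $X\in\mathcal F(\widehat A)$ has its leading block in $\mathcal F(A)$ and vanishes on $E\cup E'$. Conversely, any such matrix whose other entries are nonnegative lies in $\mathcal F(\widehat A)$. Therefore $a(\widehat A)=a(A)+T(n)-T(m)-k-tm$, which gives the result. □

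In particular, taking $t=k=0$, a type which occurs in one order occurs in every larger order. We next add a single ray of zeros.

**Lemma 4.2.** *Let $A\in\mathcal C^m$ be strict, of type $[b,\delta]$. Let $S$ be an index set, possibly empty, with $A_S$ positive definite. Then $\mathcal C^{m+1}$ contains a strict matrix of type $[b+1,\delta+|S|]$ whose leading block is a positive multiple of $A$.*

**Proof.** Let $w=\sum_{i\in S}e_i$ and $h=e-w$. Define forms in $(x,s)\in\mathbb R^{m+1}$ by
$$B_1(x,s)=2s\,h^{\mathsf T}x,\qquad B_0(x,s)=(x-sw)^{\mathsf T}A(x-sw).$$
At a zero of the copositive form $B_1$, either $s=0$ or $\operatorname{supp}x\subseteq S$. At these points $B_0\ge0$, with equality only at $(v,0)$ for $v\in\mathcal V^A$ and at multiples of $(w,1)$. We have
$$B_1\binom v0=\binom0{h^{\mathsf T}v},\quad B_0\binom v0=\binom{Av}{-w^{\mathsf T}Av},\quad B_1\binom w1=\binom h0,\quad B_0\binom w1=0.$$
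Here $h^{\mathsf T}v>0$, as $A_S$ is positive definite. By Theorem 1.1(v), $C=B_1+\varepsilon B_0$ is copositive for some $\varepsilon>0$.

Let $\widehat A=B_1+C$. Its zeros are the points just listed, so $b(\widehat A)=b+1$. At each zero $z$ we have $\widehat Az\ge B_1z$, and for $z=(v,0)$ the first $m$ entries of $\widehat Az$ are $\varepsilon Av$. Thus $\widehat A$ is strict.

A matrix lies in $\mathcal L(\widehat A)$ when its leading block lies in $\mathcal L(A)$ and it satisfies $|S|+1$ further equations. These determine the entries $(i,m+1)$ for $i\in S\cup\{m+1\}$. By Lemma 2.3, $a(\widehat A)=a(A)+m-|S|$, as required. □

The third construction changes $a$ while keeping $b$ fixed.

**Lemma 4.3.** *Let $A\in\mathcal C^m$ be marked, with $\rho=\rho(A)$ and $a(A)=\dim\mathcal L(A)=T(m-\rho)+g$. For all $0\le t\le s$ there is an $\widehat A\in\mathcal C^{m+s}$ with*
$$b(\widehat A)=b(A),\qquad a(\widehat A)=T(m+s-\rho)+g+t .$$

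**Proof.** Let $A$ be marked at $j$. Put $\ell_i=e_j$ for $i\le t$ and $\ell_i=e$ for $t<i\le s$. For $(x,x')\in\mathbb R^{m+s}$ write $\eta_i=x'_i-\ell_i^{\mathsf T}x$, and let $\widehat A$ be the form $x^{\mathsf T}Ax+\sum\eta_i^2$. Its zeros are the points with $x\in\mathcal V^A$ and $\eta=0$, so $b(\widehat A)=b(A)$.

Any form can be written uniquely as
$$x^{\mathsf T}Xx+2\sum_i\eta_ih_i^{\mathsf T}x+\eta^{\mathsf T}W\eta .$$
At the zero with $x=v$, half of its gradient has $x$-part $Xv-\sum(h_i^{\mathsf T}v)\ell_i$ and $x'_i$-entry $h_i^{\mathsf T}v$. If $\ell_i^{\mathsf T}v=0$, then $\ell_i$ vanishes on $\operatorname{supp}v$. The form therefore lies in $\mathcal L(\widehat A)$ if and only if $X\in\mathcal L(A)$ and each $h_i$ is orthogonal to the zeros with $\ell_i^{\mathsf T}v>0$. Hence
$$\dim\mathcal L(\widehat A)=a(A)+s(m-\rho)+t+T(s)=T(m+s-\rho)+g+t .$$

The face $\mathcal F(\widehat A)$ contains the forms $x^{\mathsf T}Xx$ with $X\in\mathcal F(A)$, and the squares $(c^{\mathsf T}x+c'^{\mathsf T}\eta)^2$ with $c\perp\mathcal V^A$. These span the part of $\mathcal L(\widehat A)$ in which every $h_i$ is orthogonal to $\mathcal V^A$.

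For $i\le t$ the face also contains $(x+\eta_ie_j)^{\mathsf T}A(x+\eta_ie_j)$, which is $x^{\mathsf T}Ax$ with $x_j$ replaced by $x'_i$. This form has $h_i=Ae_j\not\perp\mathcal V^A$ and $h_l=0$ for $l\ne i$. These forms supply the remaining $t$ dimensions. □

The last bordering was used by Kostyukova and Tchemisova [10, Section 4.1], and for a unit vector $d$ it goes back to Baumert [1]. We include a proof of the version that we need.

**Lemma 4.4.** *Let $A\in\mathcal C^m$ be rigid and marked, and let $d\in\{0,1\}^m$. Let $Z$ be the set of zeros whose support contains $\operatorname{supp}d$, and assume that their supports cover $\{1,\dots,m\}$. Then the form $\widehat A(x,s)=(x+sd)^{\mathsf T}A(x+sd)$ is rigid and marked, and*
$$b(\widehat A)=b(A)+\dim\operatorname{span}Z+1 .$$

**Proof.** Use the coordinates $(v,s)=(x+sd,s)$. The zeros of $\widehat A$ with $s=0$ are given by $v\in\mathcal V^A$. Those with $s>0$ have $v\in Z\cup\{0\}$, and each $v\in Z$ occurs with all sufficiently small $s$. This gives the equation for $b(\widehat A)$, and also $\rho(\widehat A)=m+1$.

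Let $A$ be marked at $j$. The zeros of $\widehat A$ with $x_j>0$ have $v_j>0$. They include all $(v,0)$ with $v\in\mathcal V^A$ and $v_j>0$, and by the covering assumption they include one with $s>0$. They therefore span a space of dimension $m$, and $\widehat A$ is marked at $j$.

Finally let $X\in\mathcal L(\widehat A)$, in the original coordinates. Its leading block lies in $\mathcal L(A)$, so after subtracting a multiple of $\widehat A$ we may assume that this block is zero. The zeros $(v-sd,s)$, with $v\in Z$ and $s>0$ small, give $X_{i,m+1}=0$ for all $i\le m$. They then give $X_{m+1,m+1}=0$. □

## 5. Copositive matrices from polytopes

In this section we perturb and invert a Gram matrix of the facets of a polytope. The vertices which lie on the unit sphere will become the zeros.

Let $r\in\{3,4\}$ and $H=\operatorname{diag}(1,-1,\dots,-1)\in\mathcal S^r$. We identify $p\in\mathbb R^{r-1}$ with $\xi=(1,p)$, so that the unit ball is given by $\xi^{\mathsf T}H\xi\ge0$. Let $P$ be a simple $(r-1)$-dimensional polytope in this ball, with $m$ facets. We write the cone over $P$ as $\{\xi\mid R\xi\ge0\}$, where $R\in\mathbb R^{m\times r}$.

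Let $\xi_1,\dots,\xi_b$ be the vertices of $P$ on the sphere, and let $J_k$ be the set of $r-1$ facets containing $\xi_k$. The function $\xi\mapsto\xi_k^{\mathsf T}H\xi$ vanishes at $\xi_k$ and is positive on the rest of $P$. There is thus a unique $y_k\in\mathbb R^m_+$ with
$$R^{\mathsf T}y_k=H\xi_k,\qquad\operatorname{supp}y_k=J_k .$$
We also define $\kappa:=\dim\{W\in\mathcal S^r\mid\xi_k^{\mathsf T}W\xi_k=0\text{ for all }k\}$.

**Lemma 5.1.** *Suppose that the $\xi_k$ span $\mathbb R^r$, that the matrices $y_k\xi_k^{\mathsf T}$ are linearly independent, and that the $y_k$ span a space of dimension $\rho=\min\{b,m\}$. Then there is a nonsingular strict $A\in\mathcal C^m$ whose zeros are the positive multiples of vectors $u_1,\dots,u_b$, where $\operatorname{supp}u_k$ is the complement of $J_k$. It satisfies*
$$b(A)=b,\qquad\rho(A)=\rho,\qquad\dim\mathcal L(A)\le T(m-\rho)+\kappa .$$

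**Proof.** (i) *Construction.* Let $Q=RHR^{\mathsf T}$ and $v_k=Qy_k=R\xi_k$. The vector $v_k$ vanishes on $J_k$ and is positive elsewhere. The rows of $R$ indexed by $J_k$ are independent, with common kernel spanned by $\xi_k$. It follows that the kernel of $Q_{J_k}$ is spanned by the restriction of $y_k$.

The gradient of $B\mapsto\det B_{J_k}$ at $Q$ is thus a nonzero multiple of $y_ky_k^{\mathsf T}$. These gradients are independent, since $y_ky_k^{\mathsf T}RH=y_k\xi_k^{\mathsf T}$. Near $Q$, the equations $\det B_{J_k}=0$ therefore define a smooth manifold in $\mathcal S^m$, with tangent space $\{D\mid y_k^{\mathsf T}Dy_k=0\text{ for all }k\}$.

Let $V$ be the range of $R$ and let $\Pi$ be the orthogonal projection onto $V^\perp$. By the independence assumption we can choose $G\in\mathbb R^{m\times r}$ with $2y_k^{\mathsf T}GH\xi_k=-y_k^{\mathsf T}\Pi y_k$ for all $k$. Then $D=\Pi+GR^{\mathsf T}+RG^{\mathsf T}$ is a tangent vector. Take a curve $B(\tau)=Q+\tau D+O(\tau^2)$ in the manifold.

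For small $\tau$, the kernels of the matrices $B(\tau)_{J_k}$ give nonnegative vectors $y_k(\tau)\to y_k$ with support $J_k$. The vectors $u_k(\tau):=B(\tau)y_k(\tau)$ tend to $v_k$, vanish on $J_k$ and are positive elsewhere.

With respect to $V\oplus V^\perp$ we have
$$B(\tau)=\begin{pmatrix}Q_0+O(\tau)&O(\tau)\\O(\tau)&\tau I+O(\tau^2)\end{pmatrix},$$
where $Q_0$ is invertible. For small $\tau>0$, block inversion gives
$$A(\tau):=B(\tau)^{-1}=\tau^{-1}\Pi+C(\tau),$$
where $C(\tau)$ is bounded and its $V$-block tends to $Q_0^{-1}$. Note that $(R\xi)^{\mathsf T}Q_0^{-1}(R\xi)=\xi^{\mathsf T}H\xi$. As $A(\tau)u_k(\tau)=y_k(\tau)$, the form $A(\tau)$ vanishes at each $u_k(\tau)$.

(ii) *Copositivity and zeros.* Suppose that along a sequence $\tau\to0^+$ there are vectors $x_\tau\ge0$, not multiples of any $u_k(\tau)$, with $e^{\mathsf T}x_\tau=1$ and $x_\tau^{\mathsf T}A(\tau)x_\tau\le0$. Then $\Pi x_\tau\to0$. After passing to a subsequence, $x_\tau\to R\xi$ with $R\xi\ge0$ and $\xi^{\mathsf T}H\xi\le0$. Hence $\xi$ is a positive multiple of some $\xi_k$.

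Write $x_\tau=\lambda_\tau u_k(\tau)+d$ with $e^{\mathsf T}d=0$. Then $\lambda_\tau$ has a positive limit, $d\ne0$, $d\to0$ and $d_{J_k}\ge0$.

The equations $\Pi z=0$ and $z_{J_k}=0$ force $z$ to be a multiple of $v_k$, so together with $e^{\mathsf T}z=0$ they force $z=0$. Thus $\|d\|^2$ is at most a constant times $\|\Pi d\|^2+\|d_{J_k}\|^2$. For constants $c_1,c_2>0$ independent of $\tau$, we get
$$\begin{aligned}
x_\tau^{\mathsf T}A(\tau)x_\tau&=2\lambda_\tau y_k(\tau)^{\mathsf T}d+\tau^{-1}\|\Pi d\|^2+d^{\mathsf T}C(\tau)d\\
&\ge c_1\|d_{J_k}\|-c_2\|d_{J_k}\|^2+(\tau^{-1}-c_2)\|\Pi d\|^2 .
\end{aligned}$$
This is positive for small $\tau$, a contradiction.

For small $\tau>0$ the matrix $A=A(\tau)$ is therefore copositive and strict, with the stated zeros. Linear independence is preserved by small perturbations and $B(\tau)$ is invertible, so $b(A)=b$ and $\rho(A)=\rho$.

(iii) *The dimension bound.* For $X\in\mathcal L(A)$, the vectors $z_k=Xu_k(\tau)$ satisfy
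$$\operatorname{supp}z_k\subseteq J_k,\qquad u_l(\tau)^{\mathsf T}z_k=u_k(\tau)^{\mathsf T}z_l\quad\text{for all }k,l. \tag{4}$$
The map $X\mapsto(z_k)$ has a kernel of dimension $T(m-\rho)$. For small $\tau$, the dimension of the solution space of (4) is at most its value at $\tau=0$, where $u_k(0)=R\xi_k$.

Take a solution at $\tau=0$ and put $g_k=R^{\mathsf T}z_k$. The vector $g_k$ determines $z_k$, and we have $\xi_k^{\mathsf T}g_k=0$ and $\xi_l^{\mathsf T}g_k=\xi_k^{\mathsf T}g_l$. If $\sum\alpha_k\xi_k=0$, then $\sum\alpha_kg_k$ is orthogonal to every $\xi_l$ and so vanishes. Hence $g_k=W\xi_k$ for some matrix $W$, which is symmetric and satisfies $\xi_k^{\mathsf T}W\xi_k=0$. The solution space thus has dimension at most $\kappa$. □

We first apply this to polygons. The resulting supports are some of those in Hildebrand's circulant family. Polygons also appear in his description of the semidefinite faces of that family [9, Section 7.1].

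**Theorem 5.2.** *Let $m\ge5$ and $3\le b<m$. There is a strict, marked $A\in\mathcal C^m$ with $b(A)=\rho(A)=b$ and $a(A)=T(m-b)+\gamma(b)$. It has a positive definite principal submatrix of order $m-3$.*

**Proof.** Take an $m$-gon with $b$ consecutive vertices on the unit circle and the others inside it. Number the edges so that $J_k=\{k,k+1\}$. The $y_k$ are then independent, and hence so are the $y_k\xi_k^{\mathsf T}$. Points on a circle impose independent conditions on conics until there are five of them, so $\kappa=6-\min\{b,5\}=\gamma(b)$.

Lemma 5.1 and Theorem 3.3 now give the value of $a(A)$. Only $J_1$ contains the index $1$, so $A$ is marked at $1$. The zero $u_1$ is minimal, so $A_S$ is positive definite for each proper subset $S$ of its support, which has $m-2$ elements. □

To obtain more zeros we use repeated truncations of a tetrahedron. It is known that such polytopes can be inscribed in a sphere [3], but we need more precise information about one particular family.

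**Lemma 5.3.** *Let $m\ge10$ and $m\le b\le2m-6$. There is a three-dimensional polytope satisfying the assumptions of Lemma 5.1, with $\kappa=1$, such that facet $m$ contains exactly one of the $\xi_k$. If $b=m$ and $1\le t\le4$, then exactly $t$ of the sets $J_k$ meet $\{m-t+1,\dots,m\}$, and the other sets $J_k$ have empty intersection.*

**Proof.** We name each vertex by the three facets containing it. Start with an inscribed tetrahedron with facets $1,2,3,4$, and move the vertex $123$ slightly outside the ball. Before each cut there will be exactly one vertex $w$ outside the ball, and its three edges will meet the open ball.

On each of these edges take the point of the sphere closest to $w$. To create the final facet $m$, cut off $w$ by the plane through these three points. To create one of the facets $5,\dots,m-1$, first move one of the three points slightly towards $w$, and then cut. The moved point is the next $w$. Its edges meet the open ball, since two are close to chords and the third contains the part of an old edge lying in the ball.

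We make the following choices, and call certain vertices *selected*.

| New facet | Vertex cut off | Next $w$ | Selected vertices |
|---|---|---|---|
| (start) | | 123 | 124, 134, 234 |
| 5 | 123 | 125 | 135 |
| 6 | 125 | 256 | 126, 156 |
| 7 | 256 | 267 | 257 |
| 8 | 267 | 268 | 278 |
| 9 | 268 | 269 | 689 |

At each later cut we select one new vertex on the sphere. We end with a simple inscribed polytope with $2m-4$ vertices, of which $m$ are selected.

(i) *The matrices $y_k\xi_k^{\mathsf T}$ are independent.* In a linear relation between them, row $m$ involves only the three vertices of facet $m$. These are linearly independent, so their coefficients vanish. Row $m-1$ then involves only vertices created with facet $m-1$, and so on. Finally row $4$ deals with $124$, $134$ and $234$.

(ii) *The selected vertices lie on only one quadric.* Let $W$ vanish at all of them, and write $f_j(\xi)=(R\xi)_j$. The five points $124,134,135,126,156$ lie on a circle in the plane $f_1=0$. After subtracting a multiple of $H$, the form $W$ is therefore $f_1h$ for a linear form $h$. The points $234,257,278$ are not collinear, and they lie on facet $2$ but not on facet $1$. Thus $h$ is a multiple of $f_2$. The point $689$ lies on neither facet, so $h=0$.

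(iii) *The vectors $y_k$ of the selected vertices form a basis.* Let $c\in\mathbb R^m$ satisfy $c^{\mathsf T}y_k=0$ for all of them. In the rest of this part, $\perp$ denotes orthogonality with respect to $H$.

Define $\zeta_0,\zeta_1,\zeta_2\in\mathbb R^4$ by requiring $f_j(\zeta_i)=c_j$ for $j$ in $\{1,2,3,4\}$, $\{1,2,3,5\}$ and $\{1,2,5,6\}$ respectively. If $J_k$ is contained in the set used for $\zeta_i$, then $c^{\mathsf T}y_k=\xi_k^{\mathsf T}H\zeta_i$. Therefore
$$\zeta_0\perp124,\,134,\,234,\qquad\zeta_1\perp135,\qquad\zeta_2\perp126,\,156 .$$

For a vertex $w$ which was cut off, consider the reflection
$$\sigma_w\xi=\xi-2\,\frac{w^{\mathsf T}H\xi}{w^{\mathsf T}Hw}\,w .$$
It preserves $H$ and the three forms $f_j$ vanishing at $w$. If an edge at $w$ meets the sphere at two points $p$ and $p'$, then $w\not\perp p,p'$, and $\sigma_wp$ is a nonzero multiple of $p'$.

The vector $\zeta_1-\sigma_{123}\zeta_0$ is annihilated by $f_1,f_2,f_3$, so it is a multiple of the vertex $123$. It is also orthogonal to $135$, which is a multiple of $\sigma_{123}(134)$. Hence $\zeta_1=\sigma_{123}\zeta_0$. The same argument, using the points $135$ and $156$, gives $\zeta_2=\sigma_{125}\zeta_1$.

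As $126$ is a multiple of $\sigma_{125}(124)$, we get $\zeta_1\perp124$. Thus $\zeta_0$ is orthogonal to both $124$ and $\sigma_{123}(124)$, and hence to $123$. It is then orthogonal to all four vertices of the initial tetrahedron. Therefore $\zeta_0=\zeta_1=\zeta_2=0$ and $c_1=\dots=c_6=0$. The later selected vertices give $c_7=0,\dots,c_m=0$ in turn.

(iv) *Adjusting $b$.* Any unselected vertex of the final polytope can be moved slightly along its edge into the open ball at the moment when it is created. The later cuts can be made to depend continuously on this displacement, since the edges cross the sphere transversally. Properties (ii) and (iii) are open rank conditions, and the proof of (i) is unaffected.

We move in this way the two unselected vertices of facet $m$, and a further $2m-6-b$ unselected vertices. This leaves $b$ vertices on the sphere.

If $b=m$, these are just the selected vertices. Exactly one was created with each of the facets $7,\dots,m$, and no vertex lies on a facet created after it. Since $124,134,234,135$ have no common facet, the last statement follows. □

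**Theorem 5.4.** *For $m\ge11$ and $m\le b\le T(m)-46$ there is a rigid, marked $A\in\mathcal C^m$ with $b(A)=b$.*

**Proof.** For $m\ge10$ and $m\le b\le2m-6$, Lemmas 5.1 and 5.3 give a rigid matrix $A$. Exactly one of its zeros $u_k$ has last entry zero, and for this one $(Au_k)_m>0$. The others lie in the hyperplane $(Au)_m=0$, and they span it because $\rho(A)=m$. Thus $A$ is marked at $m$.

Now let $m\ge11$ and $b=2m-1-t$ with $1\le t\le4$. Take the matrix just constructed of order $m-1$ with $m-1$ independent zeros. Apply Lemma 4.4, with $d$ supported on the last $t$ indices. By Lemma 5.3 the covering assumption holds and $\dim\operatorname{span}Z=m-1-t$, which gives the required value of $b$.

We have now covered $m\le b\le2m-2$, which is the whole range for $m=11$. For $m\ge12$ and $b\ge2m-1$, we have $m-1\le b-m\le T(m-1)-46$. The result follows by induction, using Lemma 4.4 with $d=0$. □

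## 6. The dimension pairs

We now show that the conditions are sufficient, beginning with conjugate faces of small dimension. Let $1\le b<n$. Starting from the identity matrix of order $n-b$, apply Lemma 4.2 a total of $b$ times with sets $S\subseteq\{1,\dots,n-b\}$. This shows that
$$\text{the type }[b,\delta]\text{ occurs in }\mathcal C^n\text{ whenever }0\le\delta\le b(n-b). \tag{5}$$

**Lemma 6.1.** *Let $n\ge5$ and $1\le b\le\max\{3,n-4\}$. Then the type $[b,\delta]$ occurs in $\mathcal C^n$ whenever*
$$0\le\delta\le\bar\delta(b,n):=T(n)-b-T(n-b)-\gamma(b).$$

**Proof.** For $b\le3$ we have $\bar\delta(b,n)=b(n-b)$, so (5) applies. For $b\ge4$ we use induction on $b$, writing $\delta'=\bar\delta(b-1,n-1)$.

If $\delta\le\delta'$, take a matrix of type $[b-1,\delta]$ in $\mathcal C^{n-1}$ and apply Lemma 4.1 with $t=0$ and $k=1$.

If $\delta'\le\delta\le\delta'+n-4$, take the matrix of type $[b-1,\delta']$ in $\mathcal C^{n-1}$ from Theorem 5.2. Apply Lemma 4.2 with $|S|=\delta-\delta'$.

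As $\bar\delta(b,n)-\delta'=n-1+\gamma(b-1)-\gamma(b)\le n$, the remaining values are of the form $\bar\delta(b,n)-t$ with $0\le t\le3$. For these, take the matrix from Theorem 5.2 with $m=b+1$ and apply Lemma 4.3 with $s=n-b-1\ge3$. □

**Lemma 6.2.** *Let $n\ge50$, $a\ge1$ and $b\ge n-3$. If $(a,b)$ satisfies* (A) *and* (C) *with $\delta\le44$, then it is a dimension pair of order $n$.*

**Proof.** For $\delta=0$ use Lemma 4.1 with $m=t=0$ and $k=b$. For $\delta\ge1$ there are three cases.

(i) Suppose $b\le2\delta-2$. By (5) the type $[7,\delta]$ occurs in $\mathcal C^{14}$. Apply Lemma 4.1 with $t=0$ and $k=b-7\le79\le T(n-14)$.

(ii) Suppose $2\delta-1\le b\le T(n-2)+\delta$. The form $(x_1-x_2)^2$ in $\mathcal C^2$ has type $[1,1]$ and $\rho=1$. Apply Lemma 4.1 with $t=\delta-1$ and $k=b-\delta$.

(iii) Suppose $b>T(n-2)+\delta$, so that $\delta\ge4$ by (C). Put $t=n-\delta-1\ge5$. Then
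$$a\le2n-2-2\delta=2t\le T(t)-t+1 .$$
Repeating rows and columns of the Horn matrix gives an extreme copositive matrix $A$ of order $\delta+1$ with entries $\pm1$ [5, Theorem 4.3(vi)]. Such a matrix gives an exposed ray whose conjugate has dimension $T(\delta)$ [5, Theorems 4.6(iii) and 6.5]. It therefore has type $[T(\delta),\delta]$.

The zeros of $A$ span the whole space, since otherwise the ray $\mathcal F(A)$ would contain a nonzero positive semidefinite matrix. Lemma 4.1, with this $t$ and $k=T(t)+1-a$, gives the type $[b,\delta]$. □

**Lemma 6.3.** *Let $n\ge50$ and $b\ge n-3$. If $(a,b)$ satisfies* (B) *and $\delta\ge45$, then it is a dimension pair of order $n$.*

**Proof.** Let $\nu$ be the least positive integer such that $\alpha:=T(\nu)-b-\delta$ exceeds $T(\nu-b)$. By (B) we have $\nu\le n$. By minimality, $\alpha-\nu\le T(\nu-1-b)\le3$. Define $s\ge0$ by $T(s)<\alpha\le T(s+1)$. Then
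$$s<\nu,\qquad\nu-s\le b,\qquad T(s)\le\nu+2 . \tag{6}$$

Suppose first that $b\le T(\nu-s)-46$. Together with (6) this forces $\nu-s\ge11$. Take the matrix of order $\nu-s$ from Theorem 5.4, and apply Lemma 4.3 with $g=1$ and $t=\alpha-T(s)-1$. We obtain the type $[b,\delta]$ in order $\nu$, and hence in order $n$.

From now on suppose that $b\ge T(\nu-s)-45$. As $T(\nu)=T(s)+T(\nu-s)+s(\nu-s)$, we have $\delta\le s(\nu-s)+44$. From (6) and $n\ge50$ we get $s\le n/5$, and so $\delta\le\frac4{25}n^2+44$.

Define $m\ge11$ by $T(m-2)\le\delta<T(m-1)$. Then $(m-2)^2\le2\delta\le\frac9{25}n^2$. It follows that $n-m\ge\frac9{25}n\ge18$, and therefore
$$T(n-m-1)\ge m . \tag{7}$$
The number $b_0:=T(m)-1-\delta$ satisfies $m\le b_0\le2m-2$ and $b_0\le T(m)-46$. Theorem 5.4 gives a rigid matrix of order $m$ and type $[b_0,\delta]$.

We check that $b\ge b_0$. If $m\le24$, then $b\ge47>2m-2$. If $m\ge25$, then $T(\nu)>\delta$ gives $\nu\ge m-1\ge24$. In this case (6) gives $s\le\nu/3$, and
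$$b\ge\tfrac29\nu^2-45\ge2\nu\ge2m-2 .$$

For each $0\le t\le n-m$, Lemma 4.1 now gives all the types $[b',\delta]$ in $\mathcal C^n$ with
$$b_0+t(m+1)\le b'\le b_0+tm+T(n-m).$$
By (7) there are no gaps between consecutive intervals. The first starts at $b_0$ and the last ends at $T(n)-1-\delta\ge b$, so one of them contains $b$. □

Collecting these results gives our main theorem.

**Theorem 6.4.** *Let $n\ge5$, let $a$ and $b$ be positive integers, and put $\delta=T(n)-a-b$. If $\mathcal C^n$ has an exposed face of dimension $a$ whose conjugate face in $\mathcal C^{*n}$ has dimension $b$, then*

- (A) $\delta\ge0$,
- (B) $a\ge T(n-b)+\gamma(b)$,
- (C) *if $\delta\in\{1,2,3\}$ then $b\le T(n-2)+\delta$.*

*If $n\ge50$, or if $b\le\max\{3,n-4\}$, then these conditions are also sufficient for such a face to exist.*

**Proof.** Necessity is Theorems 3.3 and 3.4. Sufficiency is Lemmas 6.1, 6.2 and 6.3. □

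For $b=1$ the theorem gives $T(n)-n\le a\le T(n)-1$, which is the range in [5, Theorem 5.5].

Some restriction on $n$ is needed for sufficiency. The pair $(1,6)$ satisfies all three conditions when $n=5$, but by the classification in [7] an exposed ray of $\mathcal C^5$ has a conjugate of dimension $5$, $10$ or $14$. We do not claim that the bound $50$ is the best possible, and the smallest order from which the conditions are always sufficient remains to be found. We also leave open the corresponding question for faces which are not exposed.
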